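# ON THE NUMBER OF SCALED LINEAR SOLVES NEEDED FOR A LINEAR COMPLEMENTARITY PROBLEM WITH AN H₊-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled extrapolated block modulus algorithm of Hadjidimos, Lapidakis, and Tzoumas solves a *linear complementarity problem* (*LCP*) with an $H_+$-matrix through finitely many linear systems. We ask how few systems can suffice. The matrix is taken in the scaled form $I-B$, with $b_{ii}=0$ and $\|B\|_\infty\le\rho<1$. First, we find the exact number of inner iterations that the sign test of the algorithm requires. Next, we consider all deterministic methods that access the matrix only through products and linear solves with adaptively chosen diagonal scalings. For these methods, finite termination takes exactly $n-1$ solves in the worst case, which is also enough to reconstruct the matrix. For fixed $\rho$ and $\|q\|_\infty\le1$, the worst-case number of solves needed for a maximum-norm error $e^{-L}\le\rho/3$ has the exact order
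$$\min\Big\{n,\ \frac{L}{\ln\big(2+L/\sqrt{n\ln n}\big)}\Big\}.$$
Thus a worst-case linear rate can be beaten if and only if the number of solves is large compared with $\sqrt{n\ln n}$.

**Key words.** LCP, $H_+$-matrices, M-matrices, strictly diagonally dominant matrices, (block) modulus algorithm, scaled Cayley transform, lower bounds, superlinear convergence

**AMS subject classifications.** 65F10, 65Y20, 90C33

## 1. Introduction and preliminaries

Given $A\in\mathbb R^{n,n}$, $n\ge2$, and $q\in\mathbb R^n$, the LCP asks for $x\in\mathbb R^n$ such that
$$r:=Ax+q\ge0,\qquad x\ge0,\qquad r^Tx=0. \tag{1.1}$$

The following notation is used. A norm without a subscript is the maximum norm. The positive part of a vector $u$ is $u_+$, the unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. For an index set $J$, $\mathbf 1_J$ is its indicator vector and $\mathbb R^J$ is the subspace of vectors supported in $J$.

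An *$H_+$-matrix* is a real matrix with positive diagonal whose comparison matrix is a nonsingular M-matrix. Positive diagonal scalings of the rows and columns, as in [6, section 2.2], bring it to the form
$$A=I-B,\qquad b_{ii}=0\ \ \forall\,i=1(1)n,\qquad \|B\|\le\rho<1. \tag{1.2}$$
We assume that this has been done, and we measure errors in the scaled variables. If $(x_*,r_*)$ solves (1.1), then $z_*:=x_*-r_*$ is the unique solution of
$$z=Bz_+-q, \tag{1.3}$$
and $x_*=(z_*)_+$. The right-hand side of (1.3) is a contraction, so $z_*$ depends continuously on $B$. A *complementary basis* is an index set on which $z_*\ge0$ and off which $z_*\le0$.

The modulus algorithm of van Bokhoven [18] and its block version by Kappel and Watson [7] find such a basis in *cycles*. A cycle applies a Cayley transform until some signs of $z_*$ are certain, and then removes the corresponding unknowns. Hadjidimos, Lapidakis, and Tzoumas [6] adapted this scheme to $H_+$-matrices. Their *scaled extrapolated block modulus algorithm* (*SEBMA*) contracts by at least the factor $\rho/(2-\rho)$ and uses at most $n-1$ cycles. In their reported experiments one cycle was always enough. This raises the question of how much better scalings or better sign tests could achieve. To answer it we allow arbitrary ones.

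**DEFINITION 1.1.** *A* scaled solve *takes $S=\operatorname{diag}(s_1,\dots,s_n)$, $0\le s_i\le1$, and $f\in\mathbb R^n$. It returns $y$ and $By$, where*
$$y=SBy+f. \tag{1.4}$$
*A* method *is a deterministic procedure, in exact arithmetic, that knows $n$, $\rho$, and $q$ and learns about $B$ only through scaled solves. Each pair $(S,f)$ may depend on all earlier answers, and all other computation is free. We denote by $\mathcal E(n,k)$ the infimum, over methods using at most $k$ solves, of the worst-case error $\|x-x_*\|$ of the output $x$ on problems (1.2) with $\|q\|\le1$.*

The choice $S=O$ gives a product with $A$. For a positive diagonal $E$, the choice $S=(I+E)^{-1}E$ gives a solve with $I+EA$, hence a scaled Cayley transform or an interior point step. Setting $s_i=1$ eliminates the $i$th unknown, and $s_i=0$ deletes it, so active set and semismooth Newton steps are scaled solves too. Reading entries of $A$ directly and multiplying by $A^T$ are not allowed. In particular, the iterations and reductions of SEBMA fit the definition, but its recomputation of the diagonal after an elimination does not.

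For the splitting methods of Bai [1], which are also studied in [6], later work has dealt with convergence regions and parameter choices (see [3] and the survey [9]). Closer to our subject are bounds for particular algorithms. Pang and Chandrasekaran [13] solve (1.1)–(1.2) in at most $n$ pivots. Radons [14] and Radons and Rump [15] show that a sign can be read from the first modulus iterate when the iteration matrix has norm below $\frac12$. Chen and Xia [2] obtain the sharp linear order of the number of sign changes made by the Gauss–Southwell rule. Vladu [19] and Ma, Végh, and Vladu [10] bound from above the number of Newton steps for certain classes of LCPs.

Lower bounds valid for all methods are classical for linear systems accessed through products [12]. We borrow from that theory the device of constructing the matrix while the method runs. Its bounds do not apply here, since one scaled solve with $S=I$ settles a linear system. To our knowledge, no lower bound for the methods of Definition 1.1 on the class (1.2) has been published.

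In section 2, we determine the shortest admissible cycle of SEBMA. In section 3, we show that finite termination costs exactly $n-1$ solves, and at least about $n/5$ solves on every open class of matrices. In section 4, we find the order of the number of solves for every dimension and accuracy. Section 5 gives some numerical values, and section 6 contains closing remarks.

## 2. The length of a cycle

**2.1. Introduction.** Up to an immaterial factor 2 in $z$, a cycle of SEBMA performs
$$z^{(m+1)}=\widehat D|z^{(m)}|+b,\quad z^{(0)}=0,\qquad \widehat D:=(2I-B)^{-1}B,\quad b:=-2(2I-B)^{-1}q. \tag{2.1}$$
Here $\|\widehat D\|\le\rho/(2-\rho)$, and the limit is $z_*$. With $c=\|\widehat D\|$, Lemma 2.2 of [6] prescribes
$$\mathcal N=\left\lceil \frac{\ln\big(2(1+c)/(1-c)\big)}{\ln(1/c)}\right\rceil \tag{2.2}$$
iterations. Call the $i$th component of $z^{(N)}$ *safe* if it is nonzero and $z^{(N)}_i(z_*)_i\ge0$. This is exactly what is needed for the ensuing elimination or deletion to be correct.

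**2.2. The shortest cycle.** The numerator of (2.2), which is unbounded as $c\to1$, can be replaced by $\ln2$. The case $N=1$ of the next statement corresponds to the sign test of [14].

**THEOREM 2.1.** *Let $0<c<1$ and $\mathcal N_*:=\lceil\ln2/\ln(1/c)\rceil$.*

(a) *If $\|\widehat D\|\le c$, $q\neq0$, and $N\ge1$, then every component satisfying*
$$|z_i^{(N)}|\ge\frac{c^N}{1-c^N}\,\|z^{(N)}\| \tag{2.3}$$
*is safe. For $N\ge\mathcal N_*$ this includes every component of largest modulus.*

(b) *There is a $3\times3$ matrix (1.2), with $\|\widehat D\|=c=\rho/(2-\rho)$, for which both assertions are sharp. If $1\le N<\mathcal N_*$, then for some $q$ the unique component of largest modulus is not safe. If $N\ge\mathcal N_*$, no smaller factor in (2.3) is valid for all $q$.*

*Proof.* We have
$$\|z^{(N)}-z_*\|\le c^N\|z_*\|\le c^N\big(\|z^{(N)}\|+\|z^{(N)}-z_*\|\big).$$
Hence the right-hand side of (2.3) bounds $\|z^{(N)}-z_*\|$. It is positive because $z_*\ne0$. Since $N\ge\mathcal N_*$ means $c^N\le\frac12$, part (a) follows.

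For (b), put $\rho=2c/(1+c)$ and
$$B=\rho\begin{bmatrix}0&1&0\\1&0&0\\-1&0&0\end{bmatrix},\qquad u=\begin{bmatrix}1\\1\\-1\end{bmatrix}.$$
Then $Bu=\rho u$ and $Be_3=0$. So $\widehat Du=cu$, $\widehat De_3=0$, and $\|\widehat D\|=c$. Choose $q$ so that $b=(1-c)u+(1-\epsilon)e_3$. By induction,
$$z^{(N)}=[\,1-c^N,\ 1-c^N,\ c^N-\epsilon\,]^T,\qquad z_*=[\,1,\ 1,\ -\epsilon\,]^T. \tag{2.4}$$
For small $\epsilon>0$ the third component is not safe. If $c^N>\frac12$, it is the unique largest one. Otherwise its ratio to $\|z^{(N)}\|$ tends to $c^N/(1-c^N)$ as $\epsilon\to0$. ∎

## 3. Finite termination

**3.1. Introduction.** Let $V$ be the span of the vectors $y$ returned so far. A change of $B$ that vanishes on $V$ leaves all previous answers unchanged. We use such changes to keep the solution outside $V$. This is possible because a scaled solve responds linearly to a perturbation, whereas (1.3) does not: for every $s\in[0,1]$,
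$$\theta_+\ne s\theta\quad\text{either for all }\theta>0\text{ or for all }\theta<0. \tag{3.1}$$

We also use the following fact. Let $x\notin V$ and $e_j\notin V+\mathbb Rx$. Then $x\notin V+\mathbb Re_j$, so there is a vector $v^j$ with
$$v^j\perp V,\qquad (v^j)_j=0,\qquad (v^j)^Tx=1. \tag{3.2}$$

**3.2. The exact number of solves.**

**THEOREM 3.1.** *For every $\rho\in(0,1)$, $\mathcal E(n,k)=0$ iff $k\ge n-1$. No method using at most $n-2$ solves finds a complementary basis for all matrices (1.2), even for $q=-e_1$.*

*Proof.* The $n-1$ products $B(e_j-e_n)$, $j<n$, determine each row of $B$ up to an additive constant, and $b_{ii}=0$ fixes that constant. So $n-1$ solves suffice.

Conversely, let $q=-e_1$. After $l\le n-2$ solves we shall have a matrix $B$, with solution $x$, and an index set $U\ni1$ such that:

1. $B$ has zero diagonal, $\|B\|<\rho$, and $B$ reproduces all the answers given.
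2. The rows of $B$ outside $U$ vanish.
3. $x\notin V$, and $W:=V+\mathbb Rx$ contains $\mathbb R^U$.

Initially $B=O$, $U=\{1\}$, $x=e_1$, and $V=\{0\}$.

Let $(S,f)$ be the next request, and let $y$ solve (1.4) for the current $B$. If $x\notin V+\mathbb Ry$, we answer with this $B$, and the three properties persist.

Otherwise $V+\mathbb Ry=W$. Since $\dim W\le l+1<n$, there is a $j$ with $e_j\notin W$, and necessarily $j\notin U$. Take $v=v^j$ from (3.2), and note that $v^Ty\ne0$. Put
$$B'=B+\theta e_jv^T, \tag{3.3}$$
where $\theta_+\ne s_j\theta$, as (3.1) permits. Let $x'$ and $y'$ solve the LCP and (1.4) for $B'$. We take $|\theta|$ so small that $\|B'\|<\rho$, $v^Tx'>0$, and $v^Ty'\ne0$, and we answer with $B'$.

The vectors $x'$ and $y'-y$ are supported in $U\cup\{j\}$, and
$$x'_j=\theta_+\,v^Tx',\qquad y'_j-y_j=s_j\theta\,v^Ty'.$$
In particular $x',y'\in W+\mathbb Re_j$. Let $\varphi$ be a linear functional that vanishes on $W$ and has $\varphi(e_j)=1$. The map $u\mapsto(v^Tu,\varphi(u))$ vanishes on $V$. It sends $x'$ and $y'$ to nonzero multiples of $(1,\theta_+)$ and $(1,s_j\theta)$, respectively. Hence $x'$ and $y'$ are linearly independent modulo $V$. It follows that $x'\notin V+\mathbb Ry'$ and that $V+\mathbb Ry'+\mathbb Rx'=W+\mathbb Re_j$. The three properties therefore hold for $B'$ and $U\cup\{j\}$.

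When the method stops, we still have $\dim W<n$. Apply (3.3) once more, with a small $\theta$ of either sign. Both matrices reproduce all the answers, and $(z_*)_j=\theta\,v^Tx'$ has the sign of $\theta$. So the two problems have different solutions and no common complementary basis. ∎

For moderate $\rho$, the shortened block modulus algorithm is within one solve of this bound.

**COROLLARY 3.1.** *Let $\rho\le\frac23$. With one iteration per cycle, the test (2.3), and no rescaling between cycles, the block modulus algorithm finds a complementary basis in at most $n$ scaled solves.*

*Proof.* Let $P$ and $R$ be the sets of eliminated and remaining indices. The reduced matrix is $I-B'$, with $B'=B_{RR}+B_{RP}(I-B_{PP})^{-1}B_{PR}$. If $\|u_R\|\le1$ and $u_P=B_{PP}u_P+B_{PR}u_R$, then $\|u_P\|\le\rho\max\{1,\|u_P\|\}$, so $\|u_P\|\le1$. Hence $\|B'\|\le\rho$.

The proof of Theorem 2.1(a) does not use the zero diagonal, so it applies to the reduced problem with $c=\frac12$ and $N=1$. The first iterate is $2y_R$, where $y$ solves (1.4) with $f=-Sq$, $s_i=1$ on $P$, $s_i=\frac12$ on $R$, and $s_i=0$ elsewhere. If $y_R=0$, then $z_*$ vanishes on $R$ and we stop. Otherwise at least one index leaves $R$. ∎

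**3.3. Open classes of matrices.** The linear order does not depend on the special matrices just used. It persists near every matrix, and in particular among M-matrices.

**THEOREM 3.2.** *Let $\mathcal O$ be a nonempty open subset of $\{B:\ b_{ii}=0\ \forall\,i,\ \|B\|<1\}$. There is a $q$ such that no method using $k\le(n-4)/5$ solves finds a complementary basis for all $B\in\mathcal O$.*

*Proof.* Start from any $B\in\mathcal O$ and fix $q=-(I-B)e_1$, so that $z=x=e_1$. We maintain a matrix $B\in\mathcal O$ that reproduces the answers and whose solution $x=z_+$ is outside $V$. We also maintain a set $Z$ on which $z$ vanishes, initially $\{2,\dots,n\}$.

As before, nothing is changed unless the next $y$ satisfies $V+\mathbb Ry=W:=V+\mathbb Rx$. In that case put $T=\{i:e_i\in W\}$. We shall remove from $Z$ the set $T\cap Z$ and one more index $j$.

First we bound these losses. The sets $T\cap Z$ removed at different times are disjoint. Each supports a subspace of $V$ of dimension at least $|T\cap Z|-1$, because $V$ is a hyperplane of $W$. After $l\le k$ solves we have $\dim V\le l$, and therefore
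$$|Z|\ge n-1-3l>2(l+1).$$
The subspace $X=(I-SB)W+\mathbb R^T$ has dimension at most $2(l+1)$. So we may choose $j\in Z$ with $e_j\notin X$. In particular, $j\notin T$.

Take $\theta$ with $\theta_+\ne s_j\theta$. Outside $T$, set $z'=z+\theta e_j$. On $T$, define $z'$ by the contractive equations $z'_i=(Bz'_+-q)_i$, $i\in T$. Then $x':=z'_+\to x$ as $\theta\to0$. For each $i\notin T$, add to row $i$ of $B$ the multiple of $(v^i)^T$ from (3.2) that makes the $i$th equation of $z'=B'x'-q$ hold. For small $|\theta|$ the resulting $B'$ lies in $\mathcal O$, and it agrees with $B$ on $V$. We answer with $B'$, obtaining $y'$.

Suppose that $x'=w+\lambda y'$ with $w\in V$. Then
$$(I-SB')x'=(I-SB)w+\lambda f=(I-SB)(w+\lambda y)\in(I-SB)W.$$
Subtracting $(I-SB)x$ gives $(x'-x)-S(z'-z)\in(I-SB)W$. This vector equals $(\theta_+-s_j\theta)e_j$ modulo $\mathbb R^T$, which contradicts $e_j\notin X$. Hence $x'\notin V+\mathbb Ry'$.

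When the method stops, some $j\in Z$ has $e_j\notin W$. The same perturbation then produces $z'_j=\theta$ with either sign, without changing any answer. ∎

## 4. Approximate solution

**4.1. Introduction.** We now estimate $\mathcal E(n,k)$ before termination. The governing quantity is
$$\tau:=\frac{k}{\sqrt{n\ln n}}.$$
A method that has made $k$ solves knows at most $k$ linear functionals of each row of $B$. What it can still miss depends on how concentrated a vector in a subspace of codimension $k$ can be. Let $\mu_m(w)$ be the sum of the $m$ largest moduli of the components of $w$.

Estimates of the following kind are known in sparse recovery (see [11]). Part (b) is the packing argument of Foucart, Pajor, Rauhut, and Ullrich [4].

**LEMMA 4.1.** *Let $X\subseteq\mathbb R^d$ be a subspace of codimension at most $k$, where $d\ge2k$, and let $1\le m\le k$.*

(a) *Some $w\in X$ has $\|w\|_1=1$ and $\mu_m(w)\ge\frac12\sqrt{m/k}$.*

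(b) *If a positive integer $s$ satisfies $(\lfloor d/s\rfloor/4)^{s/2}>3^k$, then some $w\in X$ has $\|w\|_1=1$ and $\mu_m(w)\ge\frac12\min\{1,m/(2s)\}$.*

*Proof.* (a) Work in the first $2k$ coordinates, and let $\Pi$ be the orthogonal projector onto the vectors of $X$ supported there. Its trace is at least $k$. So its $m$ largest diagonal entries, indexed by $J$, sum to at least $m/2$. Averaging over signs gives a vector $u$, equal to $\pm1$ on $J$ and to zero elsewhere, with $u^T\Pi u\ge m/2$. For $w=\Pi u$,
$$\mu_m(w)\ge u^Tw=\|w\|_2^2\ge\sqrt{m/2}\,\|w\|_2\ge\tfrac12\sqrt{m/k}\,\|w\|_1 .$$

(b) It suffices to find $w\in X$ with $\mu_{2s}(w)>\frac12\|w\|_1$. Suppose that there is none. Then $\|u-w\|_1\ge\|u\|_1$ whenever $w\in X$ and $u$ has at most $2s$ nonzero entries. So such vectors $u$ keep their norm in the quotient of $(\mathbb R^d,\|\cdot\|_1)$ by $X$.

Put $Q=\lfloor d/s\rfloor$, and consider the $Q^s$ zero–one vectors having a single 1 in each of $s$ fixed disjoint blocks of length $Q$. At most $2^sQ^{s/2}$ of them differ from a given one in fewer than $s/2$ blocks. A greedy choice therefore yields at least $(Q/4)^{s/2}$ vectors of norm $s$ with mutual distances at least $s$, also in the quotient. By comparison of volumes, a normed space of dimension at most $k$ contains at most $3^k$ such vectors. This is a contradiction. ∎

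In the opposite direction we use a classical result.

**LEMMA 4.2** (Kashin [8], Garnaev and Gluskin [5]). *There is an absolute constant $C_0$ such that for all $1\le t\le n$ some $\Phi\in\mathbb R^{t,n}$ satisfies*
$$\|w\|_2\le\eta\|w\|_1\quad\forall\,w\in\ker\Phi,\qquad \eta^2:=C_0\,t^{-1}\ln(en/t).$$

**4.2. Lower bounds.**

**THEOREM 4.1.** *There is an absolute constant $a>0$ such that, for $0<\rho<1$ and $1\le k\le n/16$,*
$$\mathcal E(n,k)\ge\frac\rho2\,(a\rho g)^k,\qquad g:=\min\Big\{1,\ \max\Big\{\frac{\sqrt n}{k},\ \frac1{\tau^2}\Big\}\Big\}. \tag{4.1}$$

*Proof.* *Step 1: parameters.* Put $d=\lfloor n/8\rfloor\ge2k$ and $m=\min\{k,\lfloor n/(16k)\rfloor\}$, so that $m\ge\min\{k,n/(32k)\}$. We claim that, for a suitable absolute $a$, every subspace of $\mathbb R^d$ of codimension at most $k$ contains a vector $w$ with
$$\|w\|_1=1,\qquad\mu_m(w)\ge8ag. \tag{4.2}$$

Lemma 4.1(a) gives $\mu_m(w)\ge\frac12\min\{1,\sqrt n/(6k)\}$. This proves the claim if $k\le\sqrt n$, if $k\ge\sqrt n\ln n$, or if $n$ is below any fixed bound. In the remaining case put $s=\lceil8k/\ln n\rceil$. For large $n$ we have $s\le9k/\ln n$ and $\lfloor d/s\rfloor/4\ge n^{1/3}$. Since $n^{s/6}\ge e^{4k/3}>3^k$, Lemma 4.1(b) applies, and $m/(2s)\ge\tau^{-2}/576$. This proves (4.2).

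*Step 2: the construction.* Split the indices into $H_0=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $H_1$. Put $q=-e_1$ and $\theta^0=v^0=e_1$. When the $l$th request $(S_l,f^l)$ arrives, call an index *unused* if it lies outside the supports of $\theta^0,\dots,\theta^{l-1}$. We choose vectors $\theta^l$ and $v^l$, both supported on unused indices of $H_{l\bmod2}$. The vector $\theta^l$ will have at most $2m$ nonzero entries, all equal to $\pm1$, and
$$\|v^l\|_1\le1,\qquad v^l\perp f^1,\dots,f^l,\qquad v^l\perp S_l\theta^l,\qquad (v^l)^T\theta^l_+\ge2ag. \tag{4.3}$$

To do so, note that at most $1+2mk\le1+n/8$ indices are used during the $k$ solves. Each half therefore always contains two disjoint groups of $d$ unused indices. By (4.2), these groups support vectors $w^1$ and $w^2$ of unit 1-norm, orthogonal to $f^1,\dots,f^l$. After changing signs if necessary, each group contains a set $J_i$ of at most $m$ indices with $\mathbf 1_{J_i}^Tw^i\ge4ag$, $i=1,2$.

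Put $\sigma_i=\mathbf 1_{J_i}^TS_lw^i$. Number the groups so that $|\sigma_1|\le|\sigma_2|$, and write $\sigma_1=\lambda\sigma_2$ with $|\lambda|\le1$. Then
$$\theta^l=\mathbf 1_{J_1}-\mathbf 1_{J_2},\qquad v^l=\tfrac12(w^1+\lambda w^2)$$
satisfy (4.3). We answer the $l$th request with the matrix
$$B_l=\rho\sum_{j=1}^l\theta^j(v^{j-1})^T.$$
After the $k$th answer, choose an unused index $i_0\in H_{(k+1)\bmod2}$ and put $\theta^{k+1}=e_{i_0}$. This defines $B_{k+1}$. All the $B_l$ satisfy (1.2), because the $\theta^j$ have disjoint supports, and $\theta^j$ and $v^{j-1}$ are supported in opposite halves.

*Step 3: consistency.* The $l$th answer satisfies
$$y^l\in f^l+\operatorname{span}\{S_l\theta^1,\dots,S_l\theta^l\}.$$
For $p\ge l$, the vector $v^p$ is orthogonal to $f^l$ by (4.3). It is orthogonal to $S_l\theta^j$ by disjointness of supports if $j<p$, and by (4.3) if $j=l=p$. Hence $v^p\perp y^l$. So both $B_k$ and $B_{k+1}$ reproduce all $k$ answers.

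*Step 4: the two solutions.* For $B_k$ we have $(x_*)_{i_0}=0$, since row $i_0$ and $q_{i_0}$ vanish. For $B_{k+1}$ we seek
$$z_*=\sum_{l=0}^{k+1}\gamma_l\theta^l,\qquad\gamma_l>0,\quad\gamma_0=1.$$
Put $c_{lj}=(v^l)^T\theta^j_+$. Then $c_{lj}=0$ for $j<l$, and $\sum_j|c_{lj}|\le1$. Equation (1.3) becomes
$$c_{ll}\gamma_l=\frac{\gamma_{l+1}}\rho-\sum_{j>l}c_{lj}\gamma_j,\qquad l=0(1)k. \tag{4.4}$$
Solve (4.4) backward from any $\gamma_{k+1}>0$. If $0<\gamma_j\le\gamma_{l+1}$ for all $j>l$, the sum in (4.4) has modulus at most $(1-c_{ll})\gamma_{l+1}$. Hence
$$\gamma_{l+1}\le\gamma_l\le\frac{2\gamma_{l+1}}{\rho\,c_{ll}},$$
and the induction continues. For $l=0$ the equation reads $\gamma_1=\rho\gamma_0$. Normalizing to $\gamma_0=1$ and using (4.3), we obtain $(x_*)_{i_0}=\gamma_{k+1}\ge\rho(a\rho g)^k$.

The method returns the same vector for the two problems, so on one of them it errs by at least half this amount. ∎

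*Remark 4.1.* These matrices $B_l$ have zero diagonal blocks on $H_0$ and $H_1$. On them, a sweep of the modulus-based AOR method of [1], [6], or of projected SOR, can be carried out with two products. So (4.1), with $k$ equal to twice the number of sweeps, also limits those methods, however their parameters are adapted to the iterates.

In high dimension an explicit factor is available, and M-matrices suffice.

**THEOREM 4.2.** *If $n\ge4(k+2)^3$, then $\mathcal E(n,k)\ge\frac14(\rho/4)^{k+1}$. This remains true if $A$ is known to be an M-matrix.*

*Proof.* Take disjoint index blocks $J_0,\dots,J_{k+1}$ of size $M=(2k+2)(2k+3)$, and put
$$h=\frac{M-2k-3}{4M}=\frac14\Big(1-\frac1{2k+2}\Big).$$
Recall that a vertex of the section of a cube $[-1,1]^J$ by $p$ homogeneous linear equations has at most $p$ coordinates different from $\pm1$.

We construct $u^l,\theta^l\in\mathbb R^{J_l}$ when the $l$th request $(S_l,f^l)$ arrives. For $l=0$ we do so at the outset, with $S_0=O$. Let $u^l$ be a vertex of the section of $[-1,1]^{J_l}$ orthogonal to $\mathbf 1$ and to $f^j$ and $S_j\mathbf 1$, $j=1(1)l$. After a change of sign, $u^l=1$ on a set $J$ with $|J|\ge(M-2k-1)/2$.

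Let $\theta^l$ be a vertex of the section of $[-1,1]^J$ orthogonal to $S_l\mathbf 1$. After a change of sign, at least $(|J|-1)/2\ge hM$ of its entries equal 1. Scale it down so that $\mathbf 1^T\theta^l_+=hM$. Then $(u^l)^T\theta^l_+=hM$ and $u^l\perp S_l\theta^l$.

With $\theta^{k+1}=\pm\mathbf 1_{J_{k+1}}$, define
$$B=\frac\rho M\sum_{l=0}^k\Big(\mathbf 1_{J_{l+1}}\mathbf 1_{J_l}^T+\theta^{l+1}(u^l)^T\Big),\qquad q=-\theta^0+\sum_{l=1}^{k+1}(\rho h)^l\,\mathbf 1_{J_l}.$$
Then $B\ge O$, its diagonal vanishes, and its row sums are at most $\rho$. The vector $q$ is fixed before the first request.

We answer the $l$th request with the terms $\theta^{p+1}(u^p)^T$, $p\ge l$, omitted. On $J_p$, $p\ge l$, the resulting $y^l$ is a combination of $f^l$, $S_l\mathbf 1$, and, if $p=l$, $S_l\theta^l$. So $u^p\perp y^l$, and the answer is correct for both final matrices.

Substitution in (1.3) gives $z_*=\sum_{l=0}^{k+1}(\rho h)^l\theta^l$. The two solutions $x_*$ therefore differ by $(\rho h)^{k+1}$, which is at least $\frac12(\rho/4)^{k+1}$ by Bernoulli's inequality. ∎

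**4.3. Upper bounds.** The first method replaces the positive part by its best affine approximation on the current interval of uncertainty. The same approximation is used in the verification of neural networks [17].

**THEOREM 4.3.** *For all $n$ and $k$,*
$$\mathcal E(n,k)\le\frac{\rho}{1-\rho}\,\kappa^k,\qquad\kappa:=\frac{\rho}{(1+\sqrt{1-\rho})^2}.$$

*Proof.* Suppose that $\|z-z_*\|\le\epsilon$, with $z$ and $\epsilon$ known. This holds initially with $z=-q$ and $\epsilon=\rho/(1-\rho)$. Let $s_i$ be the point of $[0,1]$ nearest to $(z_i+\epsilon)/(2\epsilon)$. By convexity,
$$0\le\zeta_+-s_i\zeta\le2\epsilon s_i(1-s_i)\qquad\text{for }|\zeta-z_i|\le\epsilon.$$
One solve yields $y$ and $z'=By-q$ with $y_i=s_iz'_i+\epsilon s_i(1-s_i)$. Put $\epsilon'=\|z'-z_*\|$. Then $|(y-x_*)_i|\le s_i\epsilon'+\epsilon s_i(1-s_i)$. Since $\epsilon'\le\rho\|y-x_*\|$, for some $s\in[0,1]$ we get
$$\epsilon'\le\frac{\rho s(1-s)}{1-\rho s}\,\epsilon\le\kappa\epsilon.$$
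The last inequality follows from the identity $1-\rho s-\beta^2s(1-s)=(1-\beta s)^2$, where $\beta=1+\sqrt{1-\rho}$. After $k$ steps, return $z_+$. ∎

The second method first spends some solves on an approximation of $B$. It then uses that approximation to predict signs for semismooth Newton steps. The use of the arithmetic–geometric mean inequality below follows the analysis of quasi-Newton methods in [16].

**THEOREM 4.4.** *There are constants $C_\rho$ and $\tau_\rho$, depending only on $\rho$, such that*
$$\mathcal E(n,k)\le\Big(\frac{C_\rho\sqrt{\ln\tau}}{\tau}\Big)^k\qquad\text{whenever }\tau\ge\tau_\rho.$$

*Proof.* By Theorem 3.1 we may assume that $k<n$. Put $\delta=1-\rho$ and $R(y)=\|y-(By-q)_+\|$. This residual is known for every returned vector $y$, and
$$\delta\|y-x_*\|\le R(y)\le2\|y-x_*\|. \tag{4.5}$$

*Step 1: Newton points.* Given $z$, put $s_i=1$ if $z_i>0$ and $s_i=0$ otherwise. The *Newton point* $y=Y(z)$ is the solution of $y=S(By-q)$, and it costs one solve. It satisfies
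$$(I-SB)(x_*-y)=\xi:=(z_*)_+-Sz_*.$$
Each $\xi_j$ is either $0$ or $|(z_*)_j|$, and $\|\xi\|\le\|z-z_*\|$. Together with (4.5), this gives
$$R(y)\le2\delta^{-1}\|z-z_*\|,\qquad\|\xi\|\le2\delta^{-1}R(y). \tag{4.6}$$

Moreover $|x_*-y|\le G\xi$, where $G=(I-|B|)^{-1}$. The row sums of $G$ are at most $\delta^{-1}$. So its column sums $\pi_j$ satisfy $\sum_j\pi_j\le n/\delta$. The Cauchy–Schwarz inequality, applied in each row, gives
$$\|x_*-y\|_2^2\le\delta^{-1}\sum_j\pi_j\xi_j^2\le\delta^{-1}\sum_{j:\ |(z_*)_j|\le2R(y)/\delta}\pi_j(z_*)_j^2. \tag{4.7}$$

*Step 2: the method.* Use $t$ products to compute $B\Phi^T$, with $\Phi$ from Lemma 4.2. Choose any $\widetilde B$ with $\widetilde B\Phi^T=B\Phi^T$ and $\|\widetilde B\|\le\rho$. The rows of $\widetilde B-B$ lie in $\ker\Phi$, so
$$\|(\widetilde B-B)u\|\le2\eta\|u\|_2\qquad\forall\,u\in\mathbb R^n. \tag{4.8}$$

Start from the Newton point $y^0=Y(0)=0$, and write $R_l=R(y^l)$, so that $R_0\le1$. If $R_l=0$, stop. Otherwise find, without access to $B$, the solution of the contractive equation
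$$\widetilde z=\widetilde B(\widetilde z_+-y^l)+By^l-q,$$
and compute $\widetilde y=Y(\widetilde z)$. If $R(\widetilde y)\le R_l/2$, accept $y^{l+1}=\widetilde y$.

If not, apply $p$ steps of $z\leftarrow Bz_+-q$ to $z=By^l-q$, where $p=p(\rho)$ satisfies $\rho^p\le\delta^2/4$, and put $y^{l+1}=Y(z)$. This costs $p+1$ further solves. By (4.5) and (4.6), it gives $R_{l+1}\le2\delta^{-2}\rho^pR_l\le R_l/2$.

In both cases,
$$R_{l+1}\le\min\{\tfrac12,\sqrt{\phi_l}\,\}\,R_l,\qquad\phi_l:=\big(R(\widetilde y)/R_l\big)^2. \tag{4.9}$$

*Step 3: the sum of the $\phi_l$.* We have
$$\widetilde z-z_*=\widetilde B(\widetilde z_+-x_*)+(\widetilde B-B)(x_*-y^l).$$
So $\|\widetilde z-z_*\|\le2\eta\delta^{-1}\|x_*-y^l\|_2$ by (4.8). Then (4.6) and (4.7) yield
$$\phi_l\le16\eta^2\delta^{-5}\sum_{j:\ |(z_*)_j|\le2R_l/\delta}\pi_j\,\frac{(z_*)_j^2}{R_l^2}.$$
For fixed $j$, the quotients $(z_*)_j^2/R_l^2$ that occur here are at most $4\delta^{-2}$. They grow at least fourfold with $l$, so their sum is at most $\frac{16}3\delta^{-2}$. Consequently,
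$$\sum_l\phi_l\le\Gamma:=86\,\eta^2n\,\delta^{-8}.$$

A rejection requires $\phi_l>\frac14$, so there are at most $4\Gamma$ rejections. Thus $y^m$ is reached with at most $t+m+4\Gamma(p+1)$ solves. By (4.5), (4.9), and the arithmetic–geometric mean inequality,
$$\|y^m-x_*\|\le\delta^{-1}(\Gamma/m)^{m/2}. \tag{4.10}$$

*Step 4: choice of $t$ and $m$.* Put $\ell=\ln\tau$, $t=\lceil k/\ell\rceil$, and $m=\lceil k-4k/\ell\rceil$. Since $k\ge\tau\ge\ell$, we have $t\le2k/\ell$ and $m\le k-3k/\ell$. Also $\Gamma\le C_1\ell k/\tau^2$, with $C_1=C_1(\rho)\ge1$.

For large $\tau$ we have $\ell\ge8$ and $4\Gamma(p+1)\le k/\ell$. Then $m\ge k/2$, and at most $k$ solves are used. The bound (4.10) is at most
$$\delta^{-1}(2C_1\ell)^{k/2}\tau^{-m}\le\delta^{-1}\big(e^4\sqrt{2C_1\ell}\,/\tau\big)^k.\qquad∎$$

**4.4. The optimal number of solves.** Let $K(n,\varepsilon)$ be the least $k$ with $\mathcal E(n,k)\le\varepsilon$.

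**THEOREM 4.5.** *Fix $\rho\in(0,1)$. For all $n\ge2$ and $0<\varepsilon=e^{-L}\le\rho/3$, the number $K(n,\varepsilon)$ lies between two positive multiples, depending only on $\rho$, of*
$$\min\Big\{n,\ \frac{L}{\ln\big(2+L/\sqrt{n\ln n}\big)}\Big\}.$$

*Proof.* Put $\nu=\sqrt{n\ln n}>1$, $\psi(k)=k\ln(2+k/\nu)$, and $\Lambda=L/\ln(2+L/\nu)$. In (4.1), $g\ge(2+\tau)^{-2}$. We combine this with Theorem 4.3 for bounded $\tau$ and Theorem 4.4 for large $\tau$. This gives positive constants $a_1,a_2,k_0$, depending only on $\rho$, such that
$$\mathcal E(n,k)\le e^{-a_1\psi(k)}\quad(k\ge k_0),\qquad\mathcal E(n,k)\ge e^{-a_2\psi(k)}\quad(1\le k\le n/16). \tag{4.11}$$

With $u=L/\nu$, the ratio $\psi(\Lambda)/L=\ln\big(2+u/\ln(2+u)\big)/\ln(2+u)$ lies between two positive absolute constants. Also $\psi(k)/k$ is increasing, and $\Lambda$ is bounded away from zero because $L>1$. So the first inequality of (4.11) gives $K=O(\Lambda)$. Theorem 3.1 gives $K<n$.

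Conversely, for $q=-e_1$ the matrices $B=O$ and $B=\rho e_2e_1^T$ show that $\mathcal E(n,0)\ge\rho/2$. Hence $K\ge1$. By (4.11), either $K>n/16$ or $a_2\psi(K)\ge L$. In the latter case $K$ is at least a constant multiple of $\Lambda$. ∎

Theorems 4.1 and 4.4 also locate the onset of superlinear convergence.

**COROLLARY 4.1.** *Fix $\rho$, and let $n\to\infty$ with $k=k(n)\ge1$. The best average reduction factor $\mathcal E(n,k)^{1/k}$ tends to zero iff $k/\sqrt{n\ln n}\to\infty$. For $k=\lceil n^\alpha\rceil$, $\frac12<\alpha<1$, it lies between constant multiples of $\sqrt n/k$ and $\sqrt n\,(\ln n)/k$.*

## 5. Numerical examples

The values below come from the closed formulas of section 2.

*Example 1.* Table 1 compares the cycle length (2.2) with the optimal one. The first two columns correspond to $\rho=\frac12$ and $\rho=\frac23$, which are the values of $\|B\|$ for the test matrices of [6]. Corollary 3.1 applies to all of those matrices.

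TABLE 1. *Inner iterations per cycle.*

| $c$ | 1/3 | 1/2 | 3/4 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\mathcal N$ of (2.2) | 2 | 3 | 10 | 35 | 596 |
| $\mathcal N_*$ of Theorem 2.1 | 1 | 1 | 3 | 7 | 69 |

*Example 2.* In (2.4) take $c=\frac34$, that is, $\rho=\frac67$, and $\epsilon=\frac1{16}$. Then
$$z^{(2)}=\tfrac1{16}[7,7,8]^T,\qquad z^{(3)}=\tfrac1{64}[37,37,23]^T,\qquad z_*=[1,1,-\tfrac1{16}]^T.$$
After two iterations the largest component has the wrong sign. After $\mathcal N_*=3$ iterations the largest components are safe.

## 6. Concluding remarks

We close with four comments on the scope of these results.

(i) In unrestricted dimension, the best reduction factor per solve lies between $\rho/4$ and $\rho/(1+\sqrt{1-\rho})^2$, by Theorems 4.2 and 4.3. As $\rho\to0$, the factor $\rho/(2-\rho)$ of [6] can therefore be halved and improved no further. We have not determined the exact factor for a fixed $\rho$.

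(ii) The lower bounds of sections 3 and 4 count scaled solves, not cycles or arithmetic operations. They do not cover randomized methods, products with $A^T$, or direct use of the entries or of a known sparsity pattern.

(iii) The method of Theorem 4.4 solves an auxiliary LCP with a known matrix at each step, and its constants deteriorate as $\rho\to1$. Its purpose is to show that the lower bound has the right order. It is not proposed for practical use.

(iv) The shorter cycle and the test (2.3), on the other hand, can be used in SEBMA as it stands.

## REFERENCES

[1] Z.-Z. BAI, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[2] C. CHEN AND Y. XIA, *Linear flip complexity of the Gauss–Southwell rule for absolute value equations*, arXiv:2609.12763, 2026.

[3] L. CVETKOVIĆ, A. HADJIDIMOS, AND V. KOSTIĆ, *On the choice of parameters in MAOR type splitting methods for the linear complementarity problem*, Numer. Algorithms, 67 (2014), pp. 793–806.

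[4] S. FOUCART, A. PAJOR, H. RAUHUT, AND T. ULLRICH, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity, 26 (2010), pp. 629–640.

[5] A. YU. GARNAEV AND E. D. GLUSKIN, *On widths of the Euclidean ball*, Soviet Math. Dokl., 30 (1984), pp. 200–204.

[6] A. HADJIDIMOS, M. LAPIDAKIS, AND M. TZOUMAS, *On iterative solution for linear complementarity problem with an $H_+$-matrix*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 97–110.

[7] N. W. KAPPEL AND L. T. WATSON, *Iterative algorithms for the linear complementarity problem*, Int. J. Comput. Math., 19 (1986), pp. 273–297.

[8] B. S. KASHIN, *Diameters of some finite-dimensional sets and classes of smooth functions*, Math. USSR Izv., 11 (1977), pp. 317–333.

[9] B. KUMAR, A. K. S. SENGAR, AND DEEPMALA, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review*, arXiv:2611.23948, 2026.

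[10] H. MA, L. A. VÉGH, AND A. VLADU, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[11] J. NELSON, H. L. NGUYEN, AND D. P. WOODRUFF, *On deterministic sketching and streaming for sparse recovery and norm estimation*, Linear Algebra Appl., 441 (2014), pp. 152–167.

[12] A. S. NEMIROVSKY, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[13] J.-S. PANG AND R. CHANDRASEKARAN, *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Math. Programming Stud., 25 (1985), pp. 13–27.

[14] M. RADONS, *Direct solution of piecewise linear systems*, Theoret. Comput. Sci., 626 (2016), pp. 97–109.

[15] M. RADONS AND S. M. RUMP, *Convergence results for some piecewise linear solvers*, arXiv:2012.02520, 2020.

[16] A. RODOMANOV AND YU. NESTEROV, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Program., 194 (2022), pp. 159–190.

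[17] G. SINGH, T. GEHR, M. MIRMAN, M. PÜSCHEL, AND M. VECHEV, *Fast and effective robustness certification*, in Advances in Neural Information Processing Systems 31, 2018.

[18] W. M. G. VAN BOKHOVEN, *Piecewise Linear Modelling and Analysis*, Ph.D. thesis, Eindhoven, The Netherlands, 1981.

[19] A. VLADU, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, arXiv:2504.20619, 2025.
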